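# A Monotone Proximal Gradient Method with the Optimal Asymptotic Constant for Uniformly Continuous Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+g$, where $f$ is convex with an $L$-Lipschitz gradient and $g$ is a proper closed convex function whose proximal map is computed exactly. After $k$ gradient evaluations, the monotone method MFISTA of Beck and Teboulle has error at most $2LR^2/(k+1)^2$, where $R$ bounds the initial distance to a solution. The best possible guarantee for this class is asymptotic to $LR^2/k^2$. We show that this limit can be passed when the Hessian of $f$ is uniformly continuous, as it is in total variation deblurring. We construct a monotone method that retains the MFISTA bound on the whole class and has error at most $(\frac12+o(1))LR^2/k^2$ under the Hessian assumption. The $o(1)$ term depends only on $L$, $R$ and the modulus of continuity. For every nonzero concave modulus, no deterministic method has a smaller dimension-free constant, even when $g=0$. The improvement is asymptotic, and the iteration thresholds in our proof are far beyond practical range.

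## 1 Introduction

This paper concerns the convex problem

$$\min_x\ \{F(x)\equiv f(x)+g(x)\},\tag{1.1}$$

where $f$ has an $L$-Lipschitz gradient and $g$ may be nonsmooth. A guiding example is constrained total variation (TV) deblurring,

$$\min_{x\in C}\ \|\mathcal A(x)-b\|^2+2\lambda\,\mathrm{TV}(x).\tag{1.2}$$

For this application Beck and Teboulle [4] introduced MFISTA, a monotone form of their method FISTA [3], which in turn extends Nesterov's method [12]. Their main result [4, Theorem 5.1] is that, for every minimizer $x^*$,

$$F(x_k)-F(x^*)\le\frac{2L\|x_0-x^*\|^2}{(k+1)^2},\qquad k\ge1.\tag{1.3}$$

The constant in (1.3) has since been studied closely. For $g=0$, the optimized gradient method of Drori and Teboulle [7] and Kim and Fessler [10] asymptotically halves it, and Drori [6] proved that this is optimal. Jang, Das Gupta and Ryu [9] obtained the corresponding result for (1.1). Their method OptISTA takes the number $N$ of iterations as input, has a guarantee asymptotic to $L\|x_0-x^*\|^2/N^2$, and matches a lower bound exactly. An optimal method for the strongly convex case appears in [16]. Recent work on monotone methods [18] improves linear rates under strong convexity, but not the constant in (1.3).

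The lower bounds of [6, 9] place no restriction on how quickly the curvature of $f$ changes. We ask what can be guaranteed when the Hessian has a fixed modulus of continuity, however weak.

The closest work we know is by Van Scoy and Lessard [17], who use twice continuous differentiability to improve the asymptotic linear rate for unconstrained strongly convex problems. There the iterates approach the minimizer at a uniform rate, and the local quadratic model eventually governs. No such localization is available here. Our question also differs from the $o(1/k^2)$ results of [1], which hold for each fixed problem but are not uniform over a class.

### Contributions

We determine the optimal asymptotic constant for problems with a uniformly continuous Hessian.

- Theorem 4.1 gives a monotone method that satisfies (1.3) for every problem (1.1). If the Hessian of $f$ is uniformly continuous, its constant improves asymptotically from $2$ to $1/2$, uniformly in the dimension and in $g$. The only problem parameter it needs is $L$.
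- Theorem 5.1 shows that, for every nonzero concave modulus, deterministic methods cannot improve on $1/2$ in high dimension.

To our knowledge both statements are new even for $g=0$.

| Method | Assumption on convex $f$ | Monotone | Needs $N$ | Asymptotic constant |
|---|---|---|---|---|
| MFISTA [4] | Lipschitz gradient | yes | no | $2$ |
| OptISTA [9] | Lipschitz gradient | no | yes | $1$ |
| This paper | Lipschitz gradient, uniformly continuous Hessian | yes | no | $1/2$ |

Several ingredients are borrowed. The basic recursion extends the schemes of Auslender and Teboulle [2] and Tseng [15]. Its over-relaxation resembles that of [10], and its long steps are motivated by the heavy-ball method on quadratics [14]. The monotone selection is that of [4]. We also use Glaeser's inequality [8], Nesterov's chain quadratic [13], and the resisting oracle technique [11, 5].

### Outline of the paper

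Section 2 states the assumptions. Section 3 develops the blocks of iterations from which the method is assembled. Section 4 presents the method and its convergence theorem, whose proof is completed in the appendix. Section 5 proves the lower bound.

**Notations.** We work in a finite dimensional Euclidean space $\mathbb E$. For $H\succeq0$ let $\|x\|_H^2=\langle x,Hx\rangle$. We write

$$\mathrm{prox}_t(g)(x)=\operatorname*{argmin}_u\Big\{g(u)+\frac1{2t}\|u-x\|^2\Big\},$$

$$l(x;y)=f(y)+\langle\nabla f(y),x-y\rangle,\qquad D(x,y)=f(x)-l(x;y).$$

## 2 The Optimization Model

Throughout the paper we assume the following.

- $g:\mathbb E\to(-\infty,+\infty]$ is proper, closed and convex, and its proximal map is evaluated exactly.
- $f:\mathbb E\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, with $L>0$.
- Problem (1.1) has a minimizer $x^*$. We put $F_*=F(x^*)$.

Thus $0\le D(x,y)\le\frac L2\|x-y\|^2$.

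A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$. Where indicated, we also assume that $f$ is twice differentiable and

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|)\qquad\text{for all }x,y\in\mathbb E.\tag{H}$$

Problem (1.2) satisfies (H) with $\omega=0$, and its proximal map is a constrained denoising problem. Robust data terms $\sum_{i,j}\varphi((\mathcal A(x)-b)_{ij})$, with $\varphi(t)=\sqrt{1+t^2}$ or $\log\cosh t$, satisfy (H) with $\omega(t)=\|\mathcal A\|^3\sup|\varphi'''|\,t$.

In Section 3 and the appendix we divide $F$ and $\omega$ by $L$, so that $L=1$.

## 3 Gradient-Based Blocks

### 3.1 The Basic Block

A *state* is a triple $(A,x,w)$ with $A\ge0$, and with $x\in\operatorname{dom}g$ if $A>0$. Its energy is

$$\mathcal E(A,x,w)=2A(F(x)-F_*)+\|w-x^*\|^2,$$

where $0\cdot\infty=0$. A block maps one state to another.

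> **Block**
>
> **Input:** A state $(A,x,w)$, weights $p_1,\dots,p_n>0$, and $\beta,\sigma,\eta\in[0,1)$.
>
> **Step 0.** Put $A_0=A$, $u_0=x$, $w_0=w$, $e_0=0$. For $i=1,\dots,n$ let $a_i>0$ solve $a_i^2=p_i(A_{i-1}+a_i)$, and set
> $$A_i=A_{i-1}+a_i,\qquad\tau_i=\frac{a_i}{A_i},\qquad\gamma_i=\frac{a_i}{1+\beta}.$$
> Let $\bar y=x+(1-A/A_n)(w-x)$.
>
> **Step i** ($i=1,\dots,n$). Compute
> $$\begin{aligned}
> v_i&=w_{i-1}-\beta\sigma e_{i-1},\\
> y_i&=(1-\tau_i)u_{i-1}+\tau_iv_i,\\
> l_i&=(1-\eta)\,l(\cdot\,;y_i)+\eta\,l(\cdot\,;\bar y),\\
> z_i&=\mathrm{prox}_{\gamma_i}(g)\big(v_i+\sigma e_{i-1}-\gamma_i\nabla l_i\big),\\
> e_i&=z_i-v_i,\\
> u_i&=(1-\tau_i)u_{i-1}+\tau_iz_i,\\
> w_i&=w_{i-1}+(1+\beta)(e_i-\sigma e_{i-1}).
> \end{aligned}$$
>
> **Output:** The state $(A_n,u_n,w_n)$ and the numbers
> $$S=\sum_{i=1}^n\|e_i\|^2,\qquad\Delta=2\Big[A_nf(u_n)-Af(x)-\sum_{i=1}^na_il_i(z_i)\Big].$$

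The definitions give

$$A_i\tau_i^2=p_i,\qquad u_i-y_i=\tau_ie_i,\qquad\tfrac12\sqrt{p_i}\le\sqrt{A_i}-\sqrt{A_{i-1}}\le\sqrt{p_i}.\tag{3.1}$$

Since $a_iz_i=A_iu_i-A_{i-1}u_{i-1}$ and $l_i$ is affine,

$$\begin{aligned}
\Delta&=(1-\eta)\Delta_0+2\eta\big[A_nD(u_n,\bar y)-AD(x,\bar y)\big],\\
\Delta_0&:=2\sum_{i=1}^n\big[A_iD(u_i,y_i)-A_{i-1}D(u_{i-1},y_i)\big].
\end{aligned}\tag{3.2}$$

**Lemma 3.1.** *Let $\nu=(1-\beta^2)(1-\sigma^2)$. Every block satisfies*

$$\mathcal E(A_n,u_n,w_n)\le\mathcal E(A,x,w)+\Delta-\nu S.$$

**Proof.** The optimality condition of the proximal step says that $(w_{i-1}-w_i)/a_i$ is a subgradient of $l_i+g$ at $z_i$. Since $l_i\le f$,

$$a_i\big(l_i(z_i)+g(z_i)-F_*\big)\le\langle w_{i-1}-w_i,z_i-x^*\rangle.$$

By convexity, $A_ng(u_n)\le Ag(x)+\sum_ia_ig(z_i)$. Hence

$$2A_n(F(u_n)-F_*)-2A(F(x)-F_*)\le\Delta+2\sum_i\langle w_{i-1}-w_i,z_i-x^*\rangle.$$

The recursion gives $2z_i-w_i-w_{i-1}=(1-\beta)(e_i+\sigma e_{i-1})$, and therefore

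$$2\langle w_{i-1}-w_i,z_i-x^*\rangle=\|w_{i-1}-x^*\|^2-\|w_i-x^*\|^2-(1-\beta^2)\big(\|e_i\|^2-\sigma^2\|e_{i-1}\|^2\big).$$

Summing over $i$ proves the claim. □

A *plain step* is the block with $n=1$, $p_1=1$ and $\beta=\sigma=\eta=0$. This is the classical step of [2, 15]. By (3.1) and (3.2) it has $\Delta\le S$, so it does not increase the energy. It also satisfies

$$z_1=w_1,\qquad2\sqrt{A_1}=1+\sqrt{4A+1}.\tag{3.3}$$

This argument discards the negative terms of $\Delta_0$. We now use them to raise most of the weights $p_i$ from $1$ to nearly $4$.

### 3.2 Long Blocks

For an integer $m\ge16$, the *block of level $m$* has

$$n=m^4,\qquad\beta=1-\frac1m,\qquad\sigma=1-\frac1{m^2},\qquad\eta=\frac1{36n^3}.$$

Put $q=4(1-3/m)$ and $\theta=(1-\sigma)(1-\beta\sigma)$. The weights are

$$p_1=q\theta,\qquad p_i=q\min\big\{\theta m^{-2}\sigma^{2-i},\ 1-(1-\theta)^{n+1-i}\big\}\quad(2\le i\le n).\tag{3.4}$$

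We set $p_{n+1}=0$, in agreement with this formula. The block uses $n+1$ gradients and $n$ proximal steps.

We have $m^{-3}\le\theta\le m^{-3}(1+1/m)$ and $\nu\ge4m^{-3}(1-1/m)$. It follows that

$$0<q\theta\le\nu-4/n.\tag{3.5}$$

**Lemma 3.2.** *A block of level $m$ has the following properties.*

*(a)* $\sqrt{A_n}\ge\sqrt A+m^4-5m^3$.

*(b)* $\|v_i-w\|\le3\sqrt S$ *and* $\|z_i-w\|\le3\sqrt S$ *for all $i$.*

*(c) For every $H$ with $0\preceq H\preceq I$ and every $\bar v\in\mathbb E$,*

$$\sum_{i=1}^np_i\big(\|e_i\|_H^2-\|v_i-\bar v\|_H^2\big)\le(\nu-4/n)S.$$

**Proof.** (a) For $i\ge m^3$, the first entry of the minimum in (3.4) is at least $m^{-5}\exp(m-1)\ge1$. Consequently

$$\sum_ip_i\ge q(n-m^3-1/\theta)\ge4n(1-5/m).$$

Since $p_i\le4$, we have $\sqrt{p_i}\ge p_i/2$. Now apply (3.1).

(b) Put $\kappa=1+\beta(1-\sigma)\in[1,2]$. The recursion gives $v_1=w$ and

$$v_{i+1}-v_i=\kappa e_i-\sigma e_{i-1},\qquad v_{i+1}-w=\kappa e_i+(\kappa-\sigma)\sum_{j<i}e_j.\tag{3.6}$$

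Here $\kappa-\sigma=(1+\beta)(1-\sigma)\le2/\sqrt n$, and $z_i=v_i+e_i$. Thus each vector in (b) is a combination of the $e_j$ whose squared coefficients sum to at most $1+4+4$. The Cauchy–Schwarz inequality gives the claim.

(c) The weights satisfy

$$m^2p_2\le p_1,\qquad\sigma p_{i+1}\le p_i\quad(2\le i\le n),\qquad p_i-(1-\theta)p_{i+1}\le q\theta\quad(1\le i\le n).\tag{3.7}$$

The first inequality is immediate. The second holds for each of the two sequences in the minimum. The third is clear for $i=1$. For $i\ge2$, suppose the minimum defining $p_{i+1}$ is its first entry. Then $p_i\le p_{i+1}\le q$, which suffices. Otherwise $q\theta+(1-\theta)p_{i+1}=q(1-(1-\theta)^{n+1-i})\ge p_i$.

Let $\delta=1-\sigma/\kappa$, so that $\delta\ge m^{-2}$ and $1-\delta\le\sigma$. Define $s_i=v_i-\sigma e_{i-1}-\bar v$. By (3.6),

$$s_1=v_1-\bar v,\qquad v_{i+1}-\bar v=s_i+\kappa e_i,\qquad s_{i+1}=(1-\delta)s_i+\delta(v_{i+1}-\bar v).$$

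Expand the squared norm of this convex combination. Since $(1-\delta)\kappa^2=\sigma\kappa=1-\theta$, we obtain

$$\|v_{i+1}-\bar v\|_H^2=(1-\theta)\|e_i\|_H^2+\frac{\|s_{i+1}\|_H^2-(1-\delta)\|s_i\|_H^2}{\delta}.$$

Multiply by $p_{i+1}$, sum over $1\le i<n$, and add $p_1\|s_1\|_H^2$. By the first two inequalities of (3.7), each $\|s_i\|_H^2$ receives a nonnegative coefficient. The sum in (c) is therefore at most

$$\sum_{i=1}^n\big(p_i-(1-\theta)p_{i+1}\big)\|e_i\|_H^2\le q\theta S,$$

and (3.5) completes the proof. □

### 3.3 Long Blocks with a Slowly Varying Hessian

We now pass from a fixed $H$ to a varying Hessian. A direct Taylor expansion would leave errors proportional to $\|w-x\|^2$, which the term $-\nu S$ cannot absorb. The small weight $\eta$ on the gradient at $\bar y$ allows us to make every error proportional to $S$.

**Lemma 3.3.** *Assume (H), and run a block of level $m$ from a state with $A\ge1$. Put*

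$$\alpha=A^{-1/2},\qquad\bar\omega=\omega\big(7n\alpha(\|w-x\|+\sqrt S)\big).$$

*There is an absolute constant $c$ such that*

$$\Delta\le\Big(\nu-\frac3n+m^c(\alpha+\bar\omega)\Big)S.$$

**Proof.** In this proof $O(X)$ denotes a scalar or vector of norm at most $m^{c'}X$, for some absolute constant $c'$. Let $H=\nabla^2f(x)$ and $B=AD(x,\bar y)$.

*Step 1: a reference segment.* Put $t_i=1-A/A_i$ and $\bar u_i=x+t_i(w-x)$. Then

$$\bar u_0=x,\qquad\bar u_n=\bar y,\qquad\bar u_i=(1-\tau_i)\bar u_{i-1}+\tau_iw.$$

By (3.1) we have $\tau_i\le2\alpha$, $t_n\le\sum_i\tau_i\le2n\alpha$, and $A_{i-1}\tau_i\le2\sqrt{A_n}=O(1/\alpha)$. Also,

$$\begin{gathered}
A_{i-1}(t_i-t_{i-1})=A\tau_i,\\
A\tau_i^2=(1-t_i)p_i=p_i+O(\alpha),\qquad A_{i-1}\tau_i^2=(1-\tau_i)p_i=p_i+O(\alpha).
\end{gathered}\tag{3.8}$$

We have $u_i-\bar u_i=A_i^{-1}\sum_{j\le i}a_j(z_j-w)$. Replacing $z_i$ by $v_i$ in this sum gives $y_i-\bar u_i$. Lemma 3.2(b) thus yields

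$$\|u_i-\bar u_i\|\le3t_n\sqrt S,\qquad\|y_i-\bar u_i\|\le3t_n\sqrt S.\tag{3.9}$$

Let $\bar v=\sum_i\tau_i^2v_i/\sum_i\tau_i^2$ and $r_i=v_i-\bar v$. Then

$$\sum_i\tau_i^2r_i=0,\qquad\|\bar v-w\|\le3\sqrt S,\qquad\|r_i\|\le6\sqrt S.\tag{3.10}$$

The points $\bar u_i$, $u_i$, $y_i$ and $u_{i-1}+\tau_ir_i$ all lie in the ball of radius $7n\alpha(\|w-x\|+\sqrt S)$ about $x$. On this ball $\|\nabla^2f-H\|\le\bar\omega$.

*Step 2: the gradient is nearly affine along the segment.* Put $\Gamma=(\nabla f(\bar y)-\nabla f(x))/t_n$ and

$$\rho_i=\nabla f(x)+t_i\Gamma-\nabla f(\bar u_i).$$

Fix $i$, let $t=t_i/t_n$, and consider

$$G(\xi)=(1-t)f(x+\xi)+tf(\bar y+\xi)-f(\bar u_i+\xi).$$

By convexity of $f$, the function $G$ is nonnegative on $\mathbb E$. By (H), its Hessian has norm at most $\omega(\|\bar y-x\|)\le\bar\omega$ everywhere. Moreover,

$$\nabla G(0)=\rho_i,\qquad G(0)=(1-t)D(x,\bar y)-D(\bar u_i,\bar y)\le\alpha^2B.$$

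Hence $0\le\alpha^2B+\langle\rho_i,\xi\rangle+\frac{\bar\omega}2\|\xi\|^2$ for all $\xi$. Minimizing over $\xi$, as in Glaeser's inequality [8], gives

$$\|\rho_i\|\le\alpha\sqrt{2\bar\omega B}.\tag{3.11}$$

*Step 3: the negative terms of $\Delta_0$.* We have

$$y_i-\bar u_i=(1-\tau_i)(u_{i-1}-\bar u_{i-1})+\tau_i(v_i-w).$$

Expand $\nabla f(y_i)$ about $\bar u_i$ and $\nabla f(u_{i-1})$ about $\bar u_{i-1}$. By (3.9),

$$\nabla f(y_i)-\nabla f(u_{i-1})=(t_i-t_{i-1})\Gamma+\rho_{i-1}-\rho_i+\tau_iH(v_i-w)+O\big((\alpha+\bar\omega)\alpha\sqrt S\big).\tag{3.12}$$

The inequality $D(u_{i-1}+\tau_ir_i,y_i)\ge0$ can be written as

$$D(u_{i-1},y_i)\ge\tau_i\langle\nabla f(y_i)-\nabla f(u_{i-1}),r_i\rangle-D(u_{i-1}+\tau_ir_i,u_{i-1}).$$

The last divergence is at most $\frac12\tau_i^2(\|r_i\|_H^2+\bar\omega\|r_i\|^2)$. Multiply by $A_{i-1}$, insert (3.12), and write $v_i-w=r_i+(\bar v-w)$. Using (3.8), (3.10) and (3.11), we get

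$$A_{i-1}D(u_{i-1},y_i)\ge A\tau_i^2\langle\Gamma+H(\bar v-w),r_i\rangle+\frac{p_i}2\|r_i\|_H^2-O\big((\alpha+\bar\omega)S+\sqrt{\bar\omega BS}\big).$$

The coefficient of $\langle\Gamma,r_i\rangle$ is exact, so no bound on $\Gamma$ is needed. By (3.10), the inner products sum to zero over $i$.

*Step 4: conclusion.* By (3.1),

$$2A_iD(u_i,y_i)\le p_i\big(\|e_i\|_H^2+\bar\omega\|e_i\|^2\big).$$

Together with Step 3 and Lemma 3.2(c), this gives

$$\Delta_0\le(\nu-4/n)S+m^{c'}\big((\alpha+\bar\omega)S+\sqrt{\bar\omega BS}\big).$$

The right-hand side is nonnegative, so it also bounds $(1-\eta)\Delta_0$.

Next, $A_nt_n=\sum_ia_i\le2n\sqrt{A_n}$. By (3.9),

$$2\eta A_nD(u_n,\bar y)\le9\eta A_nt_n^2S\le36\eta n^2S=S/n.$$

Substitution in (3.2) yields

$$\Delta\le(\nu-3/n)S+m^{c'}(\alpha+\bar\omega)S+m^{c'}\sqrt{\bar\omega BS}-2\eta B.$$

The last two terms together are at most $m^{2c'}\bar\omega S/(8\eta)=O(\bar\omega S)$. □

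## 4 A Monotone Method with Long Blocks

We say that a long block *passes* if

$$\Delta\le(\nu-1/n)S.\tag{4.1}$$

This test involves only computed quantities. By Lemma 3.1, a block that passes satisfies

$$\mathcal E(A_n,u_n,w_n)+S/n\le\mathcal E(A,x,w),\tag{4.2}$$

whether or not (H) holds.

The following monotone long-block method (MLB) attempts a block only when it is far enough ahead of (1.3) to afford discarding it.

> **MLB**
>
> **Input:** $L$ and $x_0\in\mathbb E$. All blocks are applied to $f/L$ and $g/L$.
>
> **Step 0.** Put $(A,x,w)=(0,x_0,x_0)$, $m=16$, $k=0$.
>
> **General step.**
> - If $2\sqrt A<k+m^4+2$, take a plain step, accept it, and increase $k$ by $1$.
> - Otherwise run a block of level $m$ and increase $k$ by $m^4+1$. If the block passes, accept it and increase $m$ by $1$. If it does not, keep the old state and reset $m=16$.
>
> To *accept* an output $(A_n,u_n,w_n)$ is to replace the state by $(A_n,x^+,w_n)$, where $x^+$ is whichever of $u_n$ and $x$ has the smaller value of $F$.

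The counter $k$ is the number of gradient evaluations, including those in discarded blocks. Let $x_k$ be the point $x$ of the state after all general steps that are completed within $k$ gradient evaluations. Computing $x_k$ takes at most $k$ proximal steps and at most $2k+1$ values of each of $f$ and $g$.

**Theorem 4.1.** *Under the standing assumptions of Section 2, let $\{x_k\}$ be generated by MLB.*

*(a) The values $F(x_k)$ are nonincreasing, and for every minimizer $x^*$ and every $k\ge1$,*

$$F(x_k)-F_*\le\frac{2L\|x_0-x^*\|^2}{(k+1)^2}.$$

*(b) Suppose also that (H) holds, and let $R>0$ satisfy $\|x_0-x^*\|\le R$. For every $\varepsilon\in(0,1]$ there is $k_0$, depending only on $\varepsilon$ and the function $t\mapsto\omega(Rt)/L$, such that*

$$F(x_k)-F_*\le(1+\varepsilon)\frac{LR^2}{2(k+1)^2}\qquad\text{for all }k\ge k_0.$$

*If $\omega(t)=Mt$, one may take $k_0\le C_1((1+MR/L)/\varepsilon)^{C_2}$ with absolute constants $C_1,C_2$.*

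The proof is given in the appendix.

**Remark 4.1.** The constants are very large. Plain steps gain on (1.3) only logarithmically, so the wait before the first long block is exponential in $16^4$. MLB is designed to settle the asymptotic constant while keeping (1.3) for every $k$. We make no claim about its numerical efficiency.

## 5 A Matching Lower Bound

We take $g=0$ and add a weak nonquadratic term to Nesterov's chain quadratic [13]. The added term couples widely spaced coordinates through the relative entropy

$$K(s,t)=s\log(s/t)-s+t,\qquad s,t>0.$$

This function is nonnegative, convex and positively homogeneous. We first extend it from a square to the whole plane.

**Lemma 5.1.** *For each $a\in(0,1/4]$ there is a convex $C^\infty$ function $\phi:\mathbb R^2\to[0,\infty)$ with the following properties.*

*(a) Its second and third derivatives are bounded.*

*(b) Its value and gradient agree with those of $K$ on $[a,1]^2$.*

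*(c) The function $\chi(s,t)=\phi(s,t)-\frac12(s-t)^2$ satisfies $\partial_t\chi(s,1)=0$ for all $s\in\mathbb R$, and $\partial_s\chi(1,1)=0$.*

**Proof.** Let $I=[a/2,2]$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $I$ and is supported in $[a/4,3]$. Choose a smooth $P$ that vanishes on $[a,1]$, with $0\le P''\le1$ everywhere and $P''=1$ outside $I$. For $\Lambda>0$ define

$$\phi_0(s,t)=\zeta(s)\zeta(t)K(s,t)+\big(1-\zeta(s)\zeta(t)\big)\tfrac12(s-t)^2,$$

$$\phi(s,t)=\phi_0(s,t)+\Lambda\big(P(s)+P(t)\big).$$

The first term of $\phi_0$ is taken to be zero outside the positive quadrant. Nonnegativity, (a) and (b) are immediate. Property (c) follows from $\partial_tK(s,1)=1-s$, $\partial_sK(1,1)=0$ and $\zeta'(1)=P'(1)=0$.

It remains to choose $\Lambda$ so that $\phi$ is convex. On $I^2$ we have $\nabla^2\phi\succeq\nabla^2K\succeq0$. In the mixed cases,

$$\partial_t^2\phi_0=\zeta(s)\frac{s}{t^2}+1-\zeta(s)\ge\frac a{16}\qquad(s\notin I,\ t\in I),$$

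$$\partial_s^2\phi_0=\frac{\zeta(t)}{s}+1-\zeta(t)\ge\frac12\qquad(s\in I,\ t\notin I).$$

Let $Q$ bound the absolute values of all second derivatives of $\phi_0$, and take $\Lambda\ge Q+1$. Outside $I^2$, one diagonal entry of $\nabla^2\phi$ is at least $\Lambda-Q$ and the other is at least $a/16$. The off-diagonal entry has absolute value at most $Q$. Hence $\nabla^2\phi\succeq0$ once $(\Lambda-Q)a/16\ge Q^2$. □

**Theorem 5.1.** *Let $L,R,\varepsilon>0$, and let $\omega$ be a concave modulus that is not identically zero. There is $N_0$ with the following property.*

*Let $N\ge N_0$, $V\ge0$ and $\dim\mathbb E\ge3N+V+1$. Consider any deterministic method that evaluates at most $N$ gradients and at most $V$ values of $f$. Then there is a convex $C^\infty$ function $f$ with an $L$-Lipschitz gradient, satisfying (H) and having a minimizer within distance $R$ of $x_0=0$, for which the output $\hat x$ satisfies*

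$$f(\hat x)-\min f\ge(1-\varepsilon)\frac{LR^2}{2N^2}.$$

**Proof.** *Construction.* Fix an integer $J\ge2$, and apply Lemma 5.1 with $a=J^{-2}$. For $N\ge J$ put $\ell=\lceil(N+1)/J\rceil$ and $d=J\ell$, so that $N<d\le N+J$. For $\xi\in\mathbb R^d$, with $\xi_0=a$ fixed, define

$$\Phi(\xi)=\frac18\sum_{i=1}^d(\xi_{i-1}-\xi_i)^2+\frac1{4\ell}\sum_{j=1}^J\chi(\xi_{(j-1)\ell},\xi_{j\ell}).\tag{5.1}$$

Equivalently,

$$\Phi(\xi)=\frac18\sum_{j=1}^J\bigg[\sum_{i=(j-1)\ell+1}^{j\ell}(\xi_{i-1}-\xi_i)^2-\frac{(\xi_{(j-1)\ell}-\xi_{j\ell})^2}{\ell}\bigg]+\frac1{4\ell}\sum_{j=1}^J\phi(\xi_{(j-1)\ell},\xi_{j\ell}).\tag{5.2}$$

By the Cauchy–Schwarz inequality, each bracket is a nonnegative quadratic form in the differences. So $\Phi$ is convex and nonnegative, and $\Phi(a\mathbf 1)=0$.

The first term of (5.1) has Hessian at most $I$. By Lemma 5.1(a), the second and third derivatives of the other term have norm at most $C_J/\ell$, where $C_J$ depends only on $J$. Lemma 5.1(c) gives, for $r\ge1$,

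$$\xi_i=1\ \text{ for all }i\ge r\quad\Longrightarrow\quad\partial_i\Phi(\xi)=0\ \text{ for all }i>r.\tag{5.3}$$

*The gap when $\xi_d=1$.* Define $h_0=1$ and $h_j=1-\exp(-h_{j-1})$. The point $(\exp(-h_{j-1}),1)$ lies in $[a,1]^2$. The tangent plane of $\phi$ there is that of $K$, so

$$\phi(s,t)\ge h_jt-h_{j-1}s\qquad\text{for all }s,t\in\mathbb R.$$

Inserting these inequalities in (5.2) and telescoping gives

$$\xi_d=1\quad\Longrightarrow\quad\Phi(\xi)\ge\frac{h_J-J^{-2}}{4\ell}.\tag{5.4}$$

We have $h_j\downarrow0$, and $1/(1-\exp(-h))-1/h\to1/2$ as $h\downarrow0$. Thus $1/h_j-1/h_{j-1}\to1/2$, and consequently $Jh_J\to2$.

*Scaling.* For a matrix $U$ with orthonormal columns $U_1,\dots,U_d\in\mathbb E$, let

$$f(x)=\frac{LR^2}{(1+C_J/\ell)\,d}\ \Phi\Big(\mathbf 1-\frac{\sqrt d}{R}U^Tx\Big).$$

This function is convex and has an $L$-Lipschitz gradient. It attains its minimum $0$ at $R(1-a)U\mathbf 1/\sqrt d$, a point of norm at most $R$. Moreover,

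$$\|\nabla^2f(x)-\nabla^2f(y)\|\le\frac{LC_J}{\ell}\min\Big\{2,\ \frac{\sqrt d}{R}\|x-y\|\Big\}.$$

Concavity gives $\omega(t)\ge\omega(1)\min\{1,t\}$ and $\omega(1)>0$. For fixed $J$, both $1/\ell$ and $\sqrt d/\ell$ tend to zero as $N\to\infty$. Hence (H) holds for all large $N$.

*Choice of $U$.* When the method makes its $r$-th gradient query, choose $U_r$ orthogonal to the earlier columns and to all points queried so far, including the current one. After the method stops, choose the remaining columns orthogonal to all queries and to $\hat x$. The assumption on the dimension permits these choices.

By (5.3), the $r$-th gradient depends only on $U_1,\dots,U_r$. A function value requested after $r$ gradient queries also depends only on these columns. All answers are therefore consistent with the final $f$.

Since $d>N$, we have $\langle U_d,\hat x\rangle=0$. By (5.4),

$$f(\hat x)\ge\frac{Jh_J-1/J}{4(1+C_J/\ell)}\cdot\frac{LR^2}{(N+J)^2}.$$

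Choosing first $J$ and then $N_0$ large completes the proof. □

Let $\mathcal R_N$ be the minimax objective error over all dimensions and all problems of Section 2 that satisfy (H) and $\|x_0-x^*\|\le R$. The competing methods are deterministic, know $g$, and use at most $N$ gradients and $3N$ values of $f$. Theorems 4.1 and 5.1 together give the following.

**Corollary 5.1.** *For all $L,R>0$ and every nonzero concave modulus $\omega$,*

$$\lim_{N\to\infty}N^2\,\mathcal R_N=\frac{LR^2}{2}.$$

*The limit is the same if the class is restricted to $g=0$.*

**Remark 5.1.** The case $\omega=0$, that is, quadratic $f$, is covered by Theorem 4.1 but not by the lower bound. We do not claim that $1/2$ is optimal for that subclass.

## 6 Summary

We have constructed a monotone method that keeps the MFISTA guarantee under its original assumptions. When the Hessian of the smooth term is uniformly continuous, its bound is asymptotically four times smaller than that of MFISTA and two times smaller than that of OptISTA. For every nonzero concave modulus, this is the best dimension-free constant that a deterministic method can attain. It remains to obtain the gain at moderate iteration counts and to allow inexact proximal steps.

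## A Appendix – Proof of Theorem 4.1

Recall that $L=1$. Plain steps and accepted blocks do not increase the energy, and neither does the selection of $x^+$. Every state of MLB therefore satisfies

$$\mathcal E(A,x,w)\le\|x_0-x^*\|^2.\tag{A.1}$$

**Proof of part (a).** Monotonicity is built into the acceptance rule. We claim that the current state after $k\ge1$ gradient evaluations satisfies

$$2\sqrt A\ge k+1.\tag{A.2}$$

The first step is plain and gives $A=1$. By (3.3), each later plain step increases $2\sqrt A$ by at least $1$. A long block starts only if $2\sqrt A\ge k+m^4+2$, so (A.2) persists through its $m^4+1$ evaluations even if it is discarded. Part (a) follows from (A.1) and (A.2). □

For part (b), we first show that every fixed level is eventually accepted.

**Lemma A.1.** *Under the assumptions of part (b), for each $m\ge16$ there is $\bar A_m\ge1$ such that every block of level $m$ started by MLB with $A\ge\bar A_m$ passes. The number $\bar A_m$ depends only on $m$ and $t\mapsto\omega(Rt)$. If $\omega(t)=Mt$, one may take $\bar A_m=(m^{c+11}(1+MR))^4$.*

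**Proof.** We begin by bounding $\|w-x\|$. By (A.1), $\|w-x^*\|\le R$. The point $x$ lies in the convex hull of $x_0$ and the points $z_i$ of earlier accepted steps and blocks.

For a plain step, $z_1=w_1$ is within $R$ of $x^*$. For an accepted block of length $n'$, (4.2) gives $S\le n'R^2$. By Lemma 3.2(b), its points $z_i$ are within $(1+3\sqrt{n'})R$ of $x^*$. Lemma 3.2(a) shows that $n'\le2\sqrt A$ for the current $A$. Since $A\ge1$, we conclude that

$$\|x-x^*\|\le6A^{1/4}R,\qquad\|w-x\|\le7A^{1/4}R.\tag{A.3}$$

Choose $\bar A_m\ge1$ so that

$$m^c\big(A^{-1/2}+\omega(m^7A^{-1/4}R)\big)\le2/n\qquad\text{for all }A\ge\bar A_m.\tag{A.4}$$

The stated value works when $\omega(t)=Mt$.

To use Lemma 3.3 we need an a priori bound on $S$, which we obtain by continuity. For $s\in[0,1]$ let

$$f_s=sf+(1-s)\,l(\cdot\,;x^*).$$

Each $f_s$ is convex, has a $1$-Lipschitz gradient and satisfies (H). Since $\nabla f_s(x^*)=\nabla f(x^*)$, the point $x^*$ minimizes $f_s+g$. Since $f_s\le f$ and $f_s(x^*)=f(x^*)$, the energy of the current state for $f_s+g$ is at most $R^2$.

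Run the block from the current state with $f_s$ in place of $f$, and call the resulting sum $S(s)$. This is a continuous function of $s$. We have two implications.

- If the block passes, then $S(s)\le nR^2$, by (4.2) and nonnegativity of the energy.
- If $S(s)\le4nR^2$, then (A.3) bounds the argument of $\omega$ in Lemma 3.3 by $7m^4(7+2m^2)A^{-1/4}R\le m^7A^{-1/4}R$. By that lemma and (A.4), the block passes.

Hence $S(s)$ never lies in $(nR^2,4nR^2]$. For $s=0$ the function $f_s$ is affine, so $\Delta=0$ and the block passes. Continuity now gives $S(1)\le nR^2$, and so the block passes for $f$. □

**Proof of part (b).** Define the *reserve* and the *lag* by

$$Y=2\sqrt A-k-1,\qquad Z=k-\sqrt A.$$

They satisfy $Y=k-1-2Z$. A block of level $m$ is attempted exactly when $Y\ge m^4+1$.

By Lemma 3.2(a), an accepted block of level $m$ increases $Y$ by at least

$$m^4-10m^3-1\ge(m+1)^4-m^4.$$

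It is therefore followed immediately by a block of level $m+1$. Up to any given time, the history thus consists of stretches of plain steps, during which $m=16$, and of *runs*. A run is a sequence of blocks of levels $16,17,\dots,m^*$. All are accepted except the last, which is discarded or not yet complete.

A run increases the lag by at most

$$\sum_{m=16}^{m^*-1}(5m^3+1)+(m^*)^4+1\le3(m^*)^4.\tag{A.5}$$

If $m^*\ge32$, the run contains at least $m^*/3$ accepted blocks of level at least $m^*/2$. It then uses $T\ge(m^*)^5/48$ gradients.

Put $\mu=\lceil1152/\varepsilon\rceil$. Call a run *long* if $m^*>\mu$, and *short* otherwise. By (A.5), a long run increases $Z$ by at most $144T/\mu\le T/2$. In particular it does not decrease $Y$, so a completed long run is followed immediately by another run.

By (A.2) and Lemma A.1, every completed short run ends within the first

$$k_1=\Big\lceil2\max_{16\le m\le\mu}\sqrt{\bar A_m}\Big\rceil+\mu^4+1$$

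gradient evaluations. A stretch of plain steps begins either at $k=0$ or after a short run, and hence no later than $k_1$.

By (3.3), a plain step taken at count $k$ increases $Y$ by

$$\sqrt{4A+1}-2\sqrt A\ge\frac1{4\sqrt A+1}\ge\frac1{2k+2\cdot16^4+5}.$$

A stretch starts with $Y\ge-1$ and ends as soon as $Y\ge16^4+1$. Comparison with the harmonic series shows that all plain steps occur within the first $C_0k_1$ evaluations, where $C_0\ge1$ is an absolute constant.

We now add up the lag after $k$ evaluations. Plain steps and completed short runs contribute at most $C_0k_1$. Long runs contribute at most $144k/\mu\le\varepsilon k/8$. An unfinished short run contributes at most $3\mu^4$. Therefore, for

$$k\ge k_0:=\frac8\varepsilon\big(C_0k_1+3\mu^4+1\big),$$

we have $Z+1\le\varepsilon k/4$, and so $\sqrt A\ge(1-\varepsilon/4)(k+1)$. By (A.1),

$$F(x_k)-F_*\le\frac{R^2}{2(1-\varepsilon/4)^2(k+1)^2}\le(1+\varepsilon)\frac{R^2}{2(k+1)^2}.$$

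The number $k_0$ depends only on $\varepsilon$ and $\bar A_{16},\dots,\bar A_\mu$. Lemma A.1 gives the stated dependence, including the polynomial bound when $\omega(t)=Mt$. Restoring the factor $L$ completes the proof. □
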